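# LINEAR-TIME HEAVY HITTERS WITHOUT EXPANDERSKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a vector is held in memory, it can be sketched faster than by streaming its coordinates. Anonymous (2026) shows this for $\ell_2$ heavy hitters: for $\varepsilon\ge d^{-1/2+c}$, a linear sketch with $O_c(\varepsilon^{-2}\log d)$ rows and failure probability $1/d$ can be applied in $O_c(d)$ time and decoded in $\mathrm{poly}(\log d/\varepsilon)$ time. That proof invokes ExpanderSketch and then inverts several hash functions jointly by linear algebra. We prove the full theorem without either step. We shrink the input by a factor of only $\log^2 d$, so the contents of a heavy bucket can simply be listed. To find the heavy buckets, we replace the clustering algorithm of ExpanderSketch by one matrix approximation with bounded rows. Apart from textbook probability and linear algebra, the proof uses only constant-degree expanders and unique decoding of Reed–Solomon codes. The exponent in the decoding time no longer depends on $c$.

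## 1 INTRODUCTION

A linear sketch summarizes $x\in\mathbb R^d$ by a short vector $Sx$. A basic use of such a summary is to find the heavy hitters of $x$, the coordinates of magnitude at least $\varepsilon\|x\|_2$. We would like few rows, a small failure probability, fast application and fast decoding.

In a stream, these goals conflict with constant update time for non-adaptive algorithms (Larsen et al., 2015). The main theorem of Anonymous (2026, Theorem 3.7) says that they can all be met offline, in $O(d)$ total application time. Its proof has two layers.

- The outer layer hashes $x$ several times into about $d^{1-c}$ buckets. The buckets are too large to search, so the decoder enumerates tuples of heavy buckets and solves a linear system over $\mathbb F_2$ for each tuple.
- The inner layer finds the heavy buckets with ExpanderSketch (Larsen et al., 2016), and holds most of the difficulty. ExpanderSketch reduces to instances with $O(\log d)$ heavy hitters, recovers pieces of their indices with search trees, and links the pieces into a graph. It then runs *cluster-preserving clustering*, a recursive spectral partitioning whose cuts are repaired by local search.

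We simplify both layers. For the outer layer, the inner sketch costs only polylogarithmic time per coordinate, so buckets of polylogarithmic size already give linear time. Such buckets can be searched directly. A reader who grants ExpanderSketch, as the original proof does, needs only the ordinary CountSketch and the short proof of Theorem 3.3.

For the inner layer, the theorem allows decoding time polynomial in $\log d/\varepsilon$. We can therefore test every possible piece of an index, which removes the preliminary reduction and the search trees. The graph of surviving pieces is close in operator norm to a disjoint union of cliques. We show that in *any* close approximation with suitably bounded rows, every large clique can be read off from a single row. This replaces the clustering algorithm and its analysis.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Throughout, $d\ge2$ and $\Lambda=\lceil\log_2 d\rceil$.

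**Heavy hitters.** Let $0<\varepsilon\le1$. Coordinate $i$ of a nonzero vector $x$ is *$\varepsilon$-heavy* if $|x_i|\ge\varepsilon\|x\|$. An $(\varepsilon,1/d,\ell_2)$-heavy-hitter sketch is a random linear map $S$ together with a decoder. For each fixed nonzero $x\in\mathbb R^d$, with probability at least $1-1/d$, the decoder must turn $Sx$ into a set of $O(\varepsilon^{-2})$ indices that includes all $\varepsilon$-heavy coordinates.

**Model.** As in Anonymous (2026), arithmetic on input entries and on $O(\log d)$-bit words has unit cost, as does evaluating a hash function of constant independence.

**Standard tools.** We use the Chernoff bound in the following form. For $n$ independent events, each of probability at most $p$,
$$\Pr[\text{at least }\beta n\text{ of them occur}]\le(ep/\beta)^{\beta n}.\tag{1}$$
The appendix also uses two classical facts. Let $J$ denote the all-ones matrix.

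**Fact 2.1** (Gabber & Galil, 1981; see Hoory et al., 2006, Section 8)**.** *For each $\lambda>0$ there is a constant $D$ with the following property. For every perfect square $n$, one can construct in $\mathrm{poly}(n)$ time a symmetric nonnegative $n\times n$ matrix $A$ with positive diagonal, at most $D$ nonzero entries per row, and $\|A-J/n\|\le\lambda$.*

A constant power of the lazy random walk on the Margulis–Gabber–Galil graph is such a matrix.

**Fact 2.2** (Welch & Berlekamp, 1986)**.** *A polynomial over $\mathbb F_q$ of degree less than $n/2$ can be recovered in $\mathrm{poly}(n,\log q)$ time from its values at $n$ distinct points, if fewer than $n/4$ of the values are wrong.*

### 2.1 Additional Related Work

Linking the pieces of an encoded index along an expander is due to Gilbert et al. (2014). Larsen et al. (2016) developed it for heavy hitters, together with a CountSketch for the classes of a partition. Our inner sketch keeps that design. Searching the preimages of heavy buckets appears in Porat & Strauss (2012), and our shifted rows resemble the row displacement scheme of Tarjan & Yao (1979). Cheraghchi & Nakos (2020) and Doron & Wootters (2022) give other fast heavy-hitter decoders in the strict turnstile model, where the vector is nonnegative.

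Our linking problem is a form of unique games on an expander (Arora et al., 2008). Dinur et al. (2018) use this connection for list decoding. Their theorem for finding all good assignments handles arbitrary instances, but its error grows exponentially with the number of labels. We exploit the fact that our instance is perfectly consistent outside a few bad vertices. Our lemma is accordingly less general than their result or cluster-preserving clustering. The iteration that computes our matrix follows Frieze & Kannan (1999) and Trevisan et al. (2009). Reading a cluster from one row of a denoised matrix is familiar from planted partition problems (e.g., Cole et al., 2015).

## 3 OUR RESULTS

We need one sketch that estimates a given coordinate and another that proposes candidates. Neither has to run in linear time. The proof of Proposition 3.2 is in the appendix, and the other proofs are given here.

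### 3.1 Point Estimation

We state CountSketch (Charikar et al., 2002) for classes of coordinates. Given $y\in\mathbb R^m$ and a map $f:[m]\to\Sigma$, define
$$\mu_f(a)=\max_{i:\,f(i)=a}|y_i|,\qquad \kappa(f)=\sum_{i\ne i':\,f(i)=f(i')}y_i^2y_{i'}^2,$$
where the sum is over ordered pairs and an empty maximum is $0$. Ordinary CountSketch is the case $f=\mathrm{id}$, in which $\mu_f(a)=|y_a|$ and $\kappa(f)=0$.

**Lemma 3.1.** *Let $\gamma>0$, $B=\lceil64/\gamma^2\rceil$ and $r\in\mathbb N$. For each $f$ there is a linear sketch with $Br$ rows that gives an estimate $w(a)$ for any $a\in\Sigma$ in $O(r)$ time. If $\kappa(f)\le\|y\|^4/B^2$, then for each $a$,*
$$\Pr\big[\,|w(a)-\mu_f(a)|>\gamma\|y\|\,\big]\le2^{-r}.$$
*Applying the sketch takes $O(r(m+B))$ time and $m$ evaluations of $f$.*

*Proof.* Choose pairwise independent signs $\sigma_i$ and, independently, a hash $g:\Sigma\to[B]$ with collision probability at most $1/B$. Add $\sigma_iy_i$ to counter $g(f(i))$. Repeat $r$ times independently, and let $w(a)$ be the median magnitude of counter $g(a)$.

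Set aside a largest coordinate of the class $f^{-1}(a)$, if the class is nonempty. Let $\rho$ be the sum of squares of its other coordinates. Deleting any one coordinate from the class leaves a sum of squares at least $\rho$. Hence $\rho^2\le\kappa(f)$, and so $\rho\le\|y\|^2/B$.

Counter $g(a)$ equals $\pm\mu_f(a)$ plus noise whose second moment is at most $\rho+\|y\|^2/B\le\gamma^2\|y\|^2/32$. One repetition therefore fails with probability at most $1/32$, and (1) with $\beta=1/2$ finishes the proof. □

### 3.2 Heavy Hitters

**Finding candidates.** The next sketch may return many false candidates, since point estimates will remove them.

**Proposition 3.2.** *Let $m\le d$ and $1/d\le\varepsilon\le1$. There is a linear sketch on $\mathbb R^m$ with $O(\varepsilon^{-2}\Lambda)$ rows and application time $O(m\Lambda^2+\varepsilon^{-2}\Lambda)$, whose decoder outputs a list of indices in $\mathrm{poly}(\Lambda/\varepsilon)$ time. For each fixed $y\ne0$, the list includes all $\varepsilon$-heavy coordinates with probability at least $1-1/d$.*

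**Linear application time.** It remains to save a factor of $\Lambda^2$. We write $x$ as a table with $\Lambda^2$ rows, flip signs at random, rotate each row by a random amount, and add the rows.

**Theorem 3.3** (Theorem 3.7 of Anonymous, 2026)**.** *Let $c>0$ be fixed and $d^{-1/2+c}\le\varepsilon\le1$. There is an $(\varepsilon,1/d,\ell_2)$-heavy-hitter sketch with $O_c(\varepsilon^{-2}\log d)$ rows, application time $O_c(d)$, and decoding time $O_c(\mathrm{poly}(\log d/\varepsilon))$.*

*Proof.* We may assume that $d$ is large in terms of $c$, since otherwise we can store $x$. For the analysis, scale so that $\|x\|=1$.

*The sketch.* Let $m=\lceil d/\Lambda^2\rceil$. After padding with zeros, index the coordinates by $(t,u)\in[\Lambda^2]\times\mathbb Z_m$. Choose independent uniform shifts $s_t\in\mathbb Z_m$ and, independently of them, 4-wise independent signs $\sigma_i$. Put
$$h(t,u)=u+s_t,\qquad y_b=\sum_{i:\,h(i)=b}\sigma_ix_i.$$
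Store two sketches of $y$. The first is Lemma 3.1 with $f=\mathrm{id}$, $\gamma=\varepsilon/16$ and $r=\Lambda$. The second is Proposition 3.2 with parameter $\varepsilon/4$.

Take $R=\lceil4/c\rceil$ independent copies of this construction. Each has $O(\varepsilon^{-2}\Lambda)$ rows and is applied in time $O(d+m\Lambda^2+\varepsilon^{-2}\Lambda)=O_c(d)$.

*The decoder.* For each bucket $b$ listed by a copy, take its $\Lambda^2$ preimages $(t,b-s_t)$ as candidates, ignoring padding. Give index $i$ the score $z_i$, the median of $w(h(i))$ over the copies. Output the $\lceil4/\varepsilon^2\rceil$ distinct candidates of highest score, or all of them if there are fewer. Only candidates are scored, so this takes $O_c(\mathrm{poly}(\Lambda/\varepsilon))$ time.

*Correctness.* Fix $i\in[d]$ and one copy. Distinct indices collide under $h$ with probability at most $1/m$. Expanding the squares, as in Alon et al. (1999), gives
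$$\mathrm E\,(y_{h(i)}-\sigma_ix_i)^2\le\frac1m,\qquad \mathrm E\,(\|y\|^2-1)^2=2\sum_{k\ne k'}x_k^2x_{k'}^2\Pr[h(k)=h(k')]\le\frac2m.$$
Call the copy *good for $i$* if $|y_{h(i)}-\sigma_ix_i|\le\varepsilon/8$, $\|y\|\le2$, and both the estimate $w(h(i))$ and the list meet their guarantees. (The list has nothing to guarantee when $y=0$.) By Markov's inequality, the copy fails to be good with probability at most
$$\frac{64}{\varepsilon^2m}+\frac{2}{9m}+\frac2d=O(\Lambda^2d^{-2c})\le\frac{d^{-c}}{2e}.$$
By (1), at least half of the copies fail with probability at most $d^{-cR/2}\le d^{-2}$. So with probability at least $1-1/d$, every $i$ has a strict majority of good copies. Assume this event.

In a good copy, $w(h(i))$ is within $\varepsilon/8+2\varepsilon/16=\varepsilon/4$ of $|x_i|$. The same is therefore true of $z_i$, for every $i$.

Now let $i$ be $\varepsilon$-heavy. A good copy has $|y_{h(i)}|\ge7\varepsilon/8\ge(\varepsilon/4)\|y\|$, so $i$ is a candidate. Every index $k$ with $z_k\ge z_i$ has $|x_k|\ge\varepsilon/2$, and there are at most $4/\varepsilon^2$ such indices. Hence $i$ is output. □

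All time bounds are worst-case. The degree of the decoding polynomial is an absolute constant, which we have not tried to optimize. If ExpanderSketch is used in place of Proposition 3.2, the same proof gives decoding time $O_c(\varepsilon^{-2}\operatorname{polylog}d)$. The original proof gives $\varepsilon^{-O(1/c)}\operatorname{polylog}d$.

## A FINDING CANDIDATES

Fix the constants
$$\lambda=1/500,\qquad\delta=\lambda^2,\qquad\eta=5\lambda=1/100,$$
and let $A$ and $D$ be as in Fact 2.1. An *edge* is an ordered pair $(j,k)$ with $A_{jk}>0$. In particular, each $(j,j)$ is an edge.

We will encode each index as a word in $\mathbb F_q^n$. For each edge $(j,k)$, a small sketch reports the pairs of symbols that large coordinates have in positions $j$ and $k$. We first show how to reassemble the words from these pairs.

### A.1 Linking the Symbols

**Lemma A.1.** *There is a deterministic $\mathrm{poly}(nq)$-time algorithm that takes a list $L_{jk}\subseteq\mathbb F_q^2$ for each edge and outputs $nq$ words in $\mathbb F_q^n$, with the following guarantee.*

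*Let $G\subseteq[n]$ have size at least $(1-\delta)n$. Let $W_1,W_2,\ldots\subseteq G\times\mathbb F_q$ be disjoint sets, each containing at most one pair $(j,a)$ for each $j$. Suppose that for every edge with $j,k\in G$,*
$$(a,b)\in L_{jk}\iff(j,a)\text{ and }(k,b)\text{ lie in a common }W_i.\tag{2}$$
*Then for each $W_i$ of size $|G|$, some output word $z$ has $(j,z_j)\in W_i$ for more than $3n/4$ positions $j$.*

*Proof.* Form a matrix $M$ with rows and columns indexed by $[n]\times\mathbb F_q$. If $(j,k)$ is an edge and $L_{jk}$ is a partial matching, block $(j,k)$ of $M$ is $A_{jk}$ times the $0/1$ matrix of $L_{jk}$. All other blocks are zero. Thus block $(j,k)$ always has norm at most $A_{jk}$.

For the analysis, let $X^*=\frac1n\sum_i\mathbf 1_{W_i}\mathbf 1_{W_i}^{\top}$. Every row of $X^*$ has norm at most $n^{-1/2}$.

*Step 1: $M$ is close to $X^*$.* Let $M_G$ keep only the blocks of $M$ with $j,k\in G$. By (2), the lists of these blocks are partial matchings, and $M_G-X^*$ is a direct sum of principal submatrices of $A-J/n$, padded with zeros. So $\|M_G-X^*\|\le\lambda$.

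Let $\Pi$ be the coordinate projection onto $[n]\setminus G$. Then $\|\Pi A\|\le\|\Pi J/n\|+\lambda\le\sqrt\delta+\lambda=2\lambda$. For unit vectors $u,v\in\mathbb R^{nq}$, let $\bar u,\bar v\in\mathbb R^n$ be the unit vectors of their block norms. The bound on the blocks gives
$$|u^\top(M-M_G)v|\le\bar u^\top(\Pi A+A\Pi)\bar v\le4\lambda.$$
Hence $\|M-X^*\|\le5\lambda=\eta$.

*Step 2: fit a matrix with bounded rows.* We compute a matrix $X$ with rows of norm at most $n^{-1/2}$ and $\|M-X\|\le4\eta$. Start from $X=0$. In each round, use the power method to find unit vectors $u,v$ with $u^\top(M-X)v\ge\frac12\|M-X\|$.[^1] If this value is at most $2\eta$, stop. Otherwise add $\eta uv^\top$ to $X$, and scale each row that is too long down to norm $n^{-1/2}$.

In a round that does not stop, Step 1 gives $u^\top(X^*-X)v>\eta$. The addition therefore lowers $\|X^*-X\|_F^2$ by at least $2\eta^2-\eta^2=\eta^2$. The scaling cannot raise it, being the projection onto a convex set that contains $X^*$. Since $\|X^*\|_F^2\le q$, there are at most $q/\eta^2$ such rounds. To bound the time on arbitrary lists, we halt after $2q/\eta^2$ rounds in any case.

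*Step 3: read the rows.* For each row of $X$, output the word $z$ in which $z_j$ is the location of a largest entry in the $j$th block of that row.

Let $W=W_i$ have size $|G|$. Since $\|X-X^*\|\le5\eta$,
$$\frac{\mathbf 1_W^\top X\mathbf 1_W}{|W|}\ge\frac{|W|}{n}-5\eta.$$
The left side is the average of $\langle\xi,\mathbf 1_W\rangle$ over the rows $\xi$ of $X$ indexed by $W$. Some row $\xi$ is at least average, and it satisfies
$$\|n\xi-\mathbf 1_W\|^2\le n-2(|W|-5\eta n)+|W|\le(\delta+10\eta)n.$$
Suppose that the word of this row has $(j,z_j)\notin W$ for some $j\in G$. In block $j$ of $n\xi$, the chosen entry $s$ is at least the entry $t$ belonging to $W$. That block contributes at least $s^2+(1-t)^2\ge1/2$ to the squared distance. Counting also the positions outside $G$, the number of wrong positions is at most $2(\delta+10\eta)n+\delta n<n/4$. □

[^1]: For $Y=M-X\neq0$, apply $Y^\top Y$ to each standard basis vector $O(\log(nq))$ times and normalize the nonzero results. Keep the result $v$ that maximizes $\|Yv\|$, and put $u=Yv/\|Yv\|$. This works because some basis vector has a component of size at least $(nq)^{-1/2}$ along a top singular vector. Precision $1/\mathrm{poly}(nq)$ suffices throughout: rounding $X$ toward zero preserves the row bounds, and each round still gains more than $\eta^2/2$.

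### A.2 The Candidate Sketch

We use a Reed–Solomon code with random evaluation points. Each symbol then serves both as a piece of the index and as a hash value that separates the large coordinates.

**Proposition 3.2** (restated)**.** *Let $m\le d$ and $1/d\le\varepsilon\le1$. There is a linear sketch on $\mathbb R^m$ with $O(\varepsilon^{-2}\Lambda)$ rows and application time $O(m\Lambda^2+\varepsilon^{-2}\Lambda)$, whose decoder outputs a list of indices in $\mathrm{poly}(\Lambda/\varepsilon)$ time. For each fixed $y\ne0$, the list includes all $\varepsilon$-heavy coordinates with probability at least $1-1/d$.*

*Proof.* Put $\gamma=\varepsilon/5$ and $B=\lceil64/\gamma^2\rceil$. Let $q$ be a prime between $(C\Lambda/\varepsilon)^8$ and twice that number. Let $n$ be the least perfect square with $n\log_2q\ge16\Lambda/\delta$. Then $n=O(\Lambda)$ uniformly in $C\ge2$, so a large absolute constant $C$ ensures
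$$\sqrt q\ge\max\{B^2n^2,\ D,\ (2e/\delta)^2\}.$$
Since $\log q=O(\Lambda)$, we also have $n\log q=O(\Lambda)$.

*The sketch.* For $i\in[m]$, let $P_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the base-$q$ digits of $i-1$. Its degree is less than $n/2$, because $q^{n/2}\ge d$. Fix $n$ disjoint intervals of $\lfloor q/n\rfloor$ residues each. Choose $\alpha_j$ uniformly from the $j$th interval, independently for each $j$, and put $\phi_j(i)=P_i(\alpha_j)$.

For each edge $(j,k)$, store an independent copy of Lemma 3.1 with $f=(\phi_j,\phi_k)$, accuracy $\gamma$, and $r=\lceil3\log_2q\rceil$. Write $w_{jk}(a,b)$ for its estimates and $\mu_{jk}(a,b)$ for the class maxima. There are at most $DnBr=O(\varepsilon^{-2}\Lambda)$ rows. Each coordinate costs $O(n^2+Dnr)=O(\Lambda^2)$ time, which gives the application time.

*Most positions are good.* Let $\theta=\gamma\|y\|$. Let $G$ be the set of positions $j$ such that

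1. $\kappa(\phi_j)\le\|y\|^4/B^2$, and
2. $|w_{jk}(a,b)-\mu_{jk}(a,b)|\le\theta$ for all edges $(j,k)$ and all $a,b\in\mathbb F_q$.

Two distinct polynomials $P_i$ agree at fewer than $n/2$ points, so two indices collide under $\phi_j$ with probability at most $n^2/q$. By Markov's inequality, condition 1 fails with probability at most $B^2n^2/q\le q^{-1/2}$. These failures are independent across $j$.

Now fix all the $\alpha_j$. We have $\kappa((\phi_j,\phi_k))\le\kappa(\phi_j)$. By Lemma 3.1, a position that satisfies condition 1 violates condition 2 with probability at most $Dq^2\cdot q^{-3}\le q^{-1/2}$. These failures are again independent across $j$, since they concern different sketches.

By (1), each kind of failure affects $\delta n/2$ or more positions with probability at most
$$(2eq^{-1/2}/\delta)^{\delta n/2}\le q^{-\delta n/8}\le d^{-2}.$$
Thus $|G|\ge(1-\delta)n$ with probability at least $1-1/d$. Assume this from now on.

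*The decoder.* Suppose first that $\theta$ is known. Compute all the estimates, of which there are at most $Dnq^2$, and set
$$V_j=\{a:w_{jj}(a,a)\ge4\theta\},\qquad L_{jk}=\{(a,b)\in V_j\times V_k:w_{jk}(a,b)\ge2\theta\}.$$
Run Lemma A.1 on these lists and decode each resulting word by Fact 2.2. List $i$ whenever the result is $P_i$.

*Correctness.* Let $H=\{i:|y_i|\ge\theta\}$. For $j\in G$, the map $\phi_j$ is injective on $H$, since a collision would give $\kappa(\phi_j)\ge\theta^4>\|y\|^4/B^2$. Hence the sets
$$W_i=\{(j,\phi_j(i)):j\in G,\ \phi_j(i)\in V_j\},\qquad i\in H,$$
are disjoint. We check (2) for an edge with $j,k\in G$.

If $(a,b)\in L_{jk}$, then $\mu_{jk}(a,b)\ge\theta$. So some $i\in H$ has $\phi_j(i)=a$ and $\phi_k(i)=b$, and both $(j,a)$ and $(k,b)$ lie in $W_i$.

Conversely, suppose both lie in $W_i$. Then $a\in V_j$, so $\mu_{jj}(a,a)\ge3\theta$. By injectivity on $H$, this maximum is attained at $i$. Hence $w_{jk}(a,b)\ge|y_i|-\theta\ge2\theta$. As also $b\in V_k$, we get $(a,b)\in L_{jk}$.

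An $\varepsilon$-heavy coordinate $i$ has $|y_i|\ge5\theta$, so $\phi_j(i)\in V_j$ for every $j\in G$, and $|W_i|=|G|$. By Lemma A.1, some word agrees with $(P_i(\alpha_j))_{j\in[n]}$ in more than $3n/4$ positions. Therefore $i$ is listed.

*The unknown threshold.* The actual decoder tries each of the numbers $w_{jk}(a,b)/2$ and $w_{jk}(a,b)/4$ in place of $\theta$, and returns the union of its outputs. If there is a heavy coordinate, one of these numbers is at least $\theta$. The least such number produces the same sets $V_j$ and $L_{jk}$ as $\theta$ does. The total time is $\mathrm{poly}(nq)=\mathrm{poly}(\Lambda/\varepsilon)$. □
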